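# Detuned gains replace Tikhonov regularization in distributed stochastic generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing platforms that share a regulatory constraint can seek an equilibrium by taking noisy projected gradient steps and agreeing on the multipliers over a network. In merely monotone games, a regularization term is usually added to suppress oscillations. We show that the network can do this job by itself. Once the regularization is removed, the multipliers still converge almost surely (a.s.) for all but at most $(Nn+m)/2$ values of the dual gain of one agent. Here $N$, $n$ and $m$ count the agents, their decisions and the shared constraints. We determine exactly when the decisions converge too, and show that costless slack variables enforce this in every monotone game. For affine games on polyhedra, the squared distance to the equilibria is then $O(1/k)$ in probability, with one sample per iteration and without uniqueness or strict complementarity.

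## I. Introduction

Ride-hailing platforms set their prices under uncertain demand and under rules that bind them jointly, such as a cap on the average fare. Fabiani and Franci [1] model this competition as a stochastic generalized Nash equilibrium problem (SGNEP). In their algorithm, each firm keeps its own copy of the multiplier of the cap, and the copies are reconciled over a graph by the consensus mechanism of Yi and Pavel [2].

The primal-dual operator of such a problem has a rotational part, and plain forward-backward (FB) steps may circle around its zeros. The preconditioned FB scheme (SpFB) [3] therefore asks for cocoercivity and growing batches of samples. The relaxed scheme (SRFB) [4] covers monotone games, again with growing batches. The scheme of [1] (Tik) uses one sample and, following [5], a vanishing Tikhonov term; see [6], [7] for later developments. Other remedies include auxiliary filters [8], [9] and extragradient steps on two time scales [10], which attain $O(1/k)$ for unconstrained affine problems. Last-iterate rates for general constrained problems also rely on modified iterations [11], [12].

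We ask what the algorithm of [1] does when its Tikhonov term is set to zero. With a single multiplier held by a coordinator, it can oscillate even on a linear program. One might expect a distributed implementation to inherit this failure. We find that it typically does not.

| | Tik [1] | SpFB [3] | SRFB [4] | This paper |
|---|---|---|---|---|
| Mere monotonicity | ✓ | ✗ | ✓ | ✓ |
| Samples per iteration | 1 | growing | growing | 1 |
| Device | regularization | preconditioning | relaxation | generic gain, slacks if needed |

*Table I. FB-based schemes for SGNEPs.*

Two earlier works are closest to ours. Holding and Lestas [8] show that the limit motions of smooth projected saddle-point dynamics solve linear equations, and deduce convergence criteria. Wang and Chizat [13] show that partial curvature gives local convergence in smooth min-max games when the interaction matrix is generic. Here the game is arbitrary, the pseudogradient need not be differentiable, and the only generic quantity is one scalar that an agent chooses. The mechanism resembles the amplitude death of detuned coupled oscillators [14]. Our contributions are the following.

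- We give an exact convergence criterion for the unregularized iteration, which does not depend on the graph (§IV-A).
- We prove that only finitely many values of one gain allow the multipliers to oscillate, with an explicit bound. This gives a single-sample scheme without regularization for monotone SGNEPs (§IV-B).
- We obtain the rate $O(1/k)$ for affine games on polyhedra (§IV-C).

Finally, §V shows that the bound can be attained and that strengthening the network can slow convergence.

### A. Notation and preliminaries

*Notation.* We write $\mathrm j=\sqrt{-1}$, $v^{\mathsf H}$ for the conjugate transpose, $\operatorname{ri}$ for the relative interior and $\mathrm N_C$ for the normal cone of $C$, which is empty outside $C$. The letter $K$ denotes constants that may change from line to line.

*Operator theory.* Let $H$ be continuous and monotone on a nonempty closed convex set $C$. Then $H+\mathrm N_C$ is maximally monotone [15, Th. 3], so its zero set is closed and convex. By [16, Th. 3.1], for each $u\in C$ the inclusion $-\dot y\in Hy+\mathrm N_C(y)$ has a unique Lipschitz solution $y(t)=S_tu$ with $y(0)=u$. Its speed is nonincreasing and at most $\|Hu\|$, and each $S_t$ is nonexpansive. A monotone map $F$ is *paramonotone* if $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$. Cocoercive maps, strictly monotone maps and gradients of convex functions are paramonotone.

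*Graph theory.* $L$ is the weighted Laplacian of the communication graph, and $\mathbf L=L\otimes I_m$.

*Stochastic setting.* $\mathbb E_k$ denotes expectation given the samples drawn before iteration $k$. Suppose that $X_k\ge0$ is adapted, $X_0$ is deterministic, and $\mathbb E_kX_{k+1}\le X_k+a_k(1+X_k)$ with summable constants $a_k\ge0$. Then
$$Y_k=(1+X_k)\prod_{l\ge k}(1+a_l)-1\ \ge X_k\tag{1}$$
is a supermartingale. Hence $X_k$ converges a.s. and is bounded in mean [17].

## II. Competing platforms with captive riders

Consider a simplified version of the market in [1], with one area. Platform $i$ charges $x_i\in[0,2]$ and faces a price-independent random demand $\xi_i$ of mean one, so its cost is $-\xi_ix_i$. The regulator imposes $\sum_i(x_i-1)\le0$. The variational equilibria are the profiles that meet the cap with equality, and the multiplier is $1$.

Suppose a coordinator updates the multiplier. Near $(\mathbf 1,1)$, the mean dynamics are $\dot x_i=\gamma_i(1-\lambda)$ and $\dot\lambda=\tau\sum_i(x_i-1)$. Thus $\ddot\lambda=-\tau(\sum_i\gamma_i)(\lambda-1)$, and prices oscillate for every choice of positive gains.

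Now let each platform hold a copy $\lambda_i=1+e_i$, as in Algorithm 1 below. With diagonal gain matrices $\gamma,\nu,\tau$, the mean dynamics give
$$\tau^{-1}\ddot e+L\dot e+(\gamma+L\nu L)e=0.\tag{2}$$
The Laplacian acts as friction on every motion except a synchronous one. In a synchronous motion, platform $i$ must oscillate at frequency $\sqrt{\gamma_i\tau_i}$. If two of these frequencies differ, no oscillation survives. The rest of the paper extends this observation to nonlinear, constrained and noisy games.

## III. Stochastic generalized Nash equilibrium problem

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^n$ to minimize $\mathbb E[J_i(x,\xi)]$, subject to $m$ shared constraints on $g(x)=\sum_ig_i(x_i)$. The rows $r$ in a possibly empty set $\mathcal E$ read $(g(x))_r=0$, and the others read $(g(x))_r\le0$. We write $g_{i,r}$ for row $r$ of $g_i$ and set
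$$\Omega=\prod_i\Omega_i,\qquad \Lambda=\{\lambda\in\mathbb R^m:\lambda_r\ge0\text{ for }r\notin\mathcal E\},\qquad F(x)=\operatorname{col}\big(\nabla_{x_i}\mathbb E[J_i(x,\xi)]\big).$$

**Assumption 1 (Constraints).** Each $\Omega_i$ is nonempty, closed and convex. Each $g_{i,r}$ is convex and $C^1$ on $\mathbb R^n$, and affine if $r\in\mathcal E$. The Jacobian $\nabla g_i$ is bounded on $\Omega_i$. □

**Assumption 2 (Monotonicity).** On $\Omega$, $F$ is continuous and monotone, and $\|F(x)\|\le K(1+\|x\|)$. □

Let $\mathcal K$ be the set of pairs $(x,\lambda)$ that satisfy the Karush–Kuhn–Tucker (KKT) conditions
$$0\in F(x)+\mathrm N_\Omega(x)+\nabla g(x)^\top\lambda,\qquad g(x)\in \mathrm N_\Lambda(\lambda).$$
For such a pair, $x$ is a variational equilibrium (v-SGNE).

**Assumption 3 (Existence).** $\mathcal K\neq\emptyset$. □

This holds in the setting of [1], where a v-SGNE exists and Slater's condition is satisfied.

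## IV. Distributed stochastic FB iteration with detuned gains

Algorithm 1 is the algorithm of [1] with the regularization removed.

> **Algorithm 1.** Fix gains $\gamma_i,\nu_i,\tau_i>0$ and initial values $x_i^0\in\Omega_i$, $z_i^0\in\mathbb R^m$, $\lambda_i^0\in\Lambda$. At iteration $k$, agent $i$ draws one sample $\xi_i^k$ and sets
> $$\begin{aligned}x_i^{k+1}&=\operatorname{proj}_{\Omega_i}\big[x_i^k-\alpha_k\gamma_i\big(\nabla_{x_i}J_i(x^k,\xi_i^k)+\nabla g_i(x_i^k)^\top\lambda_i^k\big)\big],\\ z_i^{k+1}&=z_i^k-\alpha_k\nu_i(\mathbf L\boldsymbol\lambda^k)_i,\\ \lambda_i^{k+1}&=\operatorname{proj}_\Lambda\big[\lambda_i^k+\alpha_k\tau_i\big(g_i(x_i^k)+(\mathbf Lz^k)_i-(\mathbf L\boldsymbol\lambda^k)_i\big)\big].\end{aligned}$$

**Assumption 4 (Graph).** The graph is undirected and connected. □

**Assumption 5 (Steps and noise).** The steps $\alpha_k>0$ are deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The error $\delta^k=\operatorname{col}(\nabla_{x_i}J_i(x^k,\xi_i^k))-F(x^k)$ satisfies $\mathbb E_k\delta^k=0$ and $\mathbb E_k\|\delta^k\|^2\le K(1+\|x^k\|^2)$. □

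Assumptions 1–5 hold throughout. Put $u=(x,z,\boldsymbol\lambda)$, $C=\Omega\times\mathbb R^{Nm}\times\Lambda^N$, $\Phi=\operatorname{diag}(\gamma^{-1},\nu^{-1},\tau^{-1})$ and $\varphi_i(u)=g_i(x_i)+(\mathbf Lz)_i$. Define
$$Hu=\Phi^{-1}\begin{bmatrix}F(x)+\operatorname{col}(\nabla g_i(x_i)^\top\lambda_i)\\ \mathbf L\boldsymbol\lambda\\ \mathbf L\boldsymbol\lambda-\operatorname{col}(\varphi_i(u))\end{bmatrix}.$$

Inner products, norms and distances of triples $u$ are those induced by $\Phi$. Since $\Phi$ is scalar on each factor of $C$, this changes neither $\operatorname{proj}_C$ nor $\mathrm N_C$. With $\Delta^k=(\gamma\delta^k,0,0)$, the algorithm reads
$$u^{k+1}=\operatorname{proj}_C[u^k-\alpha_k(Hu^k+\Delta^k)].$$
Let $Z$ be the zero set of $H+\mathrm N_C$.

**Lemma 1.** On $C$, $H$ is continuous, monotone and of linear growth. Every point of $Z$ has the form $(x,z,\mathbf 1\otimes\lambda)$ with $(x,\lambda)\in\mathcal K$, and every point of $\mathcal K$ arises in this way. □

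*Proof.* Continuity and growth follow from Assumptions 1 and 2. Let $D_i(a,b)=g_i(a)-g_i(b)-\nabla g_i(b)(a-b)$. This vector is nonnegative and vanishes on the rows in $\mathcal E$. Expanding gives
$$\begin{aligned}\langle Hu-Hu',u-u'\rangle={}&(F(x)-F(x'))^\top(x-x')+(\boldsymbol\lambda-\boldsymbol\lambda')^\top\mathbf L(\boldsymbol\lambda-\boldsymbol\lambda')\\&+\sum_i\big[\lambda_i^\top D_i(x_i',x_i)+\lambda_i'^\top D_i(x_i,x_i')\big],\end{aligned}\tag{3}$$
and every term is nonnegative.

At a zero, $\mathbf L\boldsymbol\lambda=0$, so all $\lambda_i$ equal some $\lambda$, and $\varphi_i(u)\in\mathrm N_\Lambda(\lambda)$. Summing over $i$ gives $g(x)\in\mathrm N_\Lambda(\lambda)$. Conversely, given $(x,\lambda)\in\mathcal K$, connectivity lets us choose $z$ such that
$$g_i(x_i)+(\mathbf Lz)_i=g(x)/N\quad\text{for all }i.\tag{4}$$
This gives a zero. ∎

Thus $\mathcal K$ is a linear image of the convex set $Z$. Fix $(x^\circ,\lambda^\circ)\in\operatorname{ri}\mathcal K$, independently of the gains and the graph. Linear maps commute with $\operatorname{ri}$ [18, Th. 6.6], so this pair comes from some $u^\circ\in\operatorname{ri}Z$. Let $A_i=\nabla g_i(x_i^\circ)$, $A=[A_1\cdots A_N]$, and
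$$\mathcal B=\{r:(g(x^\circ))_r=0\},\qquad \mathcal P=\mathcal E\cup\{r:\lambda_r^\circ>0\}\subseteq\mathcal B.$$
By convexity, $\mathcal B$ consists of the rows that are binding throughout $\mathcal K$. The operator $\mathcal M(x)=F(x)+\mathrm N_\Omega(x)+A^\top\lambda^\circ$ is monotone, and $0\in\mathcal M(x^\circ)$.

**Definition 1.** Let $\omega\in\mathbb R\setminus\{0\}$, $v\in\mathbb C^{Nn}\setminus\{0\}$ and $\mu\in\mathbb C^m$, with $\mu_r=0$ for $r\notin\mathcal P$. Put
$$f=-\mathrm j\omega\gamma^{-1}v-A^\top\mu,\qquad x(c)=x^\circ+\operatorname{Re}(cv).$$
The triple $(\omega,v,\mu)$ is a *mode* if, for all sufficiently small $c\in\mathbb C$,
$$\operatorname{Re}(cf)\in\mathcal M(x(c)),\tag{5}$$
$$g_{i,r}(x_i(c))-g_{i,r}(x_i^\circ)=\tau_i^{-1}\operatorname{Re}(c\,\mathrm j\omega\mu_r)\quad\text{for all }i\text{ and all }r\in\mathcal B.\tag{6}$$
A mode is *hidden* if $\mu=0$, and *resonant* otherwise. □

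The definition involves neither the graph nor $\nu$, and hidden modes do not involve $\tau$. A hidden mode is a cycle of gradient play at a frozen multiplier, along which no agent changes its contribution to any binding constraint. Differentiating (6) gives
$$(A_iv_i)_r=\mathrm j\omega\mu_r/\tau_i\quad\text{for all }i\text{ and all }r\in\mathcal B.\tag{7}$$

### A. Convergence analysis

We first describe the limit motions of the flow $S_t$ generated by $H+\mathrm N_C$. Their isometric structure is classical [19], [8]. We include a proof because we also need to locate $u^\circ$.

**Lemma 2.** There are a closed convex set $\mathcal R$ with $Z\subseteq\mathcal R\subseteq C$ and a skew-adjoint linear map $Q$ on $V=\operatorname{span}(\mathcal R-u^\circ)$ such that:

1. $\operatorname{dist}(S_tu,\mathcal R)\to0$ for every $u\in C$;
2. $S_t\mathcal R=\mathcal R$, and $S_tw=u^\circ+e^{tQ}(w-u^\circ)$ for $w\in\mathcal R$;
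3. $u^\circ\in\operatorname{ri}\mathcal R$. □

*Proof.* The maps $S_t$ are nonexpansive and fix $u^\circ$. By the Arzelà–Ascoli theorem, there are times $a_l$ such that $S_{a_l}$ converges pointwise and $b_l=a_{l+1}-a_l\to\infty$. Along a subsequence, $S_{b_l}$ converges to a nonexpansive map $\Pi$ that commutes with every $S_t$. Its fixed-point set $\mathcal R$ is closed, convex and invariant, and contains $Z$. Along that subsequence,
$$\|S_{a_l}\Pi u-S_{a_l}u\|\le\|\Pi u-S_{b_l}u\|+\|S_{a_{l+1}}u-S_{a_l}u\|\to0.$$
Hence $\|S_t\Pi u-S_tu\|\downarrow0$. Taking $t=b_l$ shows that $\Pi u\in\mathcal R$, which proves 1.

For $w\in\mathcal R$ we have $S_{b_l}w\to w$. The nonincreasing distance between two trajectories in $\mathcal R$ is therefore constant. Also, $S_t$ maps any cluster point of $S_{b_l-t}w$ to $w$. So $S_t$ is an isometry of $\mathcal R$ onto itself that fixes $u^\circ$, and it extends uniquely to a linear isometry of $V$. These extensions form a continuous semigroup, which proves 2.

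Take a ball of $u^\circ+V$ that lies in $\mathcal R$, with center $w$. The ball of the same radius around $S_tw$ also lies in $\mathcal R$. By convexity and closedness, so does the ball around the time average of $S_tw$. This average is stationary, so $Z$ meets $\operatorname{ri}\mathcal R$. Since $Z\subseteq\mathcal R$ is convex, $\operatorname{ri}Z\subseteq\operatorname{ri}\mathcal R$. ∎

**Lemma 3.** For $r\in\mathcal B$, each $g_{i,r}$ is affine on $\mathcal R$. Every complex eigenvector of $Q$ with eigenvalue $\mathrm j\omega\ne0$ has the form $(v,0,\mathbf 1\otimes\mu)$, where $(\omega,v,\mu)$ is a mode. □

*Proof.* Let $w=(x,z,\boldsymbol\lambda)\in\mathcal R$, and write $(\dot x,\dot z,\dot{\boldsymbol\lambda})=Q(w-u^\circ)$. The graph of $H+\mathrm N_C$ is closed, so
$$-Q(w-u^\circ)\in Hw+\mathrm N_C(w).\tag{8}$$
Subtract $0\in Hu^\circ+\mathrm N_C(u^\circ)$ and take the inner product with $w-u^\circ$. Since $Q$ is skew-adjoint, every term of (3) vanishes for the pair $(w,u^\circ)$. In particular $\mathbf L\boldsymbol\lambda=0$, and (8) gives
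$$\dot z=0,\qquad \varphi_i(w)-\tau_i^{-1}\dot\lambda_i\in\mathrm N_\Lambda(\lambda_i).\tag{9}$$
For $r\in\mathcal B$, the numbers $\varphi_{i,r}(u^\circ)$ are nonpositive and sum to zero over $i$, so they all vanish.

*Rows $r\in\mathcal P$.* Here $D_{i,r}(x_i,x_i^\circ)=0$, so $g_{i,r}$ is affine on $\mathcal R$. Moreover, $x_i$ minimizes $D_{i,r}(\cdot,x_i^\circ)$ over $\mathbb R^n$, so $\nabla g_{i,r}(x_i)=\nabla g_{i,r}(x_i^\circ)$. For $w$ near $u^\circ$, (9) gives
$$\dot\lambda_{i,r}=\tau_i\varphi_{i,r}(w).\tag{10}$$

*Rows $r\notin\mathcal P$.* The coordinate $\lambda_{i,r}$ is nonnegative on $\mathcal R$ and zero at $u^\circ\in\operatorname{ri}\mathcal R$, so it vanishes on $\mathcal R$. Then (9) gives $\varphi_{i,r}\le0$ on $\mathcal R$. If also $r\in\mathcal B$, this convex function attains its maximum at $u^\circ$ and hence vanishes on $\mathcal R$. In that case $g_{i,r}$ is again affine on $\mathcal R$, and (10) again holds.

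The two cases give $\nabla g_i(x_i)^\top\lambda_i=A_i^\top\lambda_i$ on $\mathcal R$. Since $\mathbf L\boldsymbol\lambda=0$ and $\dot z=0$, an eigenvector with eigenvalue $\mathrm j\omega\neq0$ has the form $e=(v,0,\mathbf 1\otimes\mu)$, with $\mu$ supported on $\mathcal P$. For small $c$, the point $w=u^\circ+\operatorname{Re}(ce)$ lies in $\mathcal R$. At this point, the first block of (8) is (5), and (10) is (6). Finally $v\neq0$, since otherwise (6) would force $\mu=0$. ∎

Next we transfer this description to the iterates, in the spirit of the almost-orbit and pseudotrajectory arguments of [20], [21]. Let $t_k=\sum_{l<k}\alpha_l$.

**Lemma 4.** Almost surely there is $w\in\mathcal R$ with $\|u^k-S_{t_k}w\|\to0$. Moreover, for $l\le k$,
$$\mathbb E\|u^k-S_{t_k-t_l}u^l\|^2\le K\sum_{p=l}^{k-1}\alpha_p^2.\tag{11}$$
□

*Proof.* Let $w\in C$ be known at iteration $l$. Put $y(t)=S_{t-t_l}w$ and $y^k=y(t_k)$. Since the projection is nonexpansive, for $k\ge l$,
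$$\mathbb E_k\|u^{k+1}-y^{k+1}\|^2\le\|u^k-y^{k+1}\|^2-2\alpha_k\langle Hu^k,u^k-y^{k+1}\rangle+K\alpha_k^2(1+\|u^k\|^2).$$
Monotonicity gives $\frac{d}{dt}\|u^k-y(t)\|^2\le2\langle Hu^k,u^k-y(t)\rangle$. Integrate this over $[t_k,t_{k+1}]$ and substitute. The terms in $Hu^k$ combine into
$$2\int_{t_k}^{t_{k+1}}\langle Hu^k,y^{k+1}-y(t)\rangle\,dt\le\alpha_k^2\|Hu^k\|\,\|Hw\|.$$
Therefore, with $K$ independent of the steps,
$$\mathbb E_k\|u^{k+1}-y^{k+1}\|^2\le\|u^k-y^k\|^2+K\alpha_k^2(1+\|u^k\|^2+\|w\|^2).\tag{12}$$

For $l=0$ and deterministic $w$, the trajectory $y$ is bounded, so (1) applies to $X_k=\|u^k-S_{t_k}w\|^2$. Thus $\sup_k\mathbb E\|u^k\|^2<\infty$, and $X_k$ converges a.s. By separability and nonexpansiveness, a.s. it converges for all $w\in C$ simultaneously. Summing (12) with $w=u^l$ proves (11).

For fixed $l$, Lemma 2 and dominated convergence give $\operatorname{dist}(S_{t_k-t_l}u^l,\mathcal R)\to0$ in $L^2$. Letting $l\to\infty$ in (11), we obtain $\operatorname{dist}(u^k,\mathcal R)\to0$ in $L^2$, and hence a.s. along a subsequence.

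Write the nearest point of $\mathcal R$ to $u^k$ as $S_{t_k}w_k$, with $w_k\in\mathcal R$. The $w_k$ are a.s. bounded. If $w$ is a cluster point along the subsequence, then $\liminf\|u^k-S_{t_k}w\|=0$. The limit exists, so it is zero. ∎

**Theorem 1.**

1. If there is no mode, $u^k$ converges a.s. to a point of $Z$. In particular, $x^k$ converges to a v-SGNE.
2. If there is no resonant mode, then a.s. there is $(x^\star,\lambda^\star)\in\mathcal K$ such that $\lambda_i^k\to\lambda^\star$ and $g_{i,r}(x_i^k)\to g_{i,r}(x_i^\star)$ for all $i$ and all $r\in\mathcal B$.
3. If there is a mode, there is an initial point from which $x^k$ fails to converge with probability tending to one as $\sum\alpha_k^2\to0$. □

*Proof.* By Lemmas 2–4, a.s.
$$u^k=u^\star+\sum_l\operatorname{Re}\big(e^{\mathrm j\omega_lt_k}(v^l,0,\mathbf 1\otimes\mu^l)\big)+o(1),$$
where $u^\star\in Z$ is the time average of the limit trajectory and the finite sum runs over modes. This proves 1. It also proves 2, by (7) and the affinity of the binding rows on $\mathcal R$.

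For 3, choose $z$ by (4) at $x^\circ$, and set
$$y(t)=\big(x(c),\,z,\,\mathbf 1\otimes(\lambda^\circ+\operatorname{Re}(c\mu))\big),\qquad c=\epsilon e^{\mathrm j\omega t}.$$
For $r\in\mathcal B$, (6) gives $D_{i,r}(x_i(c),x_i^\circ)=0$, so these rows have constant gradients along $y$. For $r\notin\mathcal B$ and small $\epsilon$, (4) gives $\varphi_{i,r}(y(t))<0$. Together with (5) and (6), this shows that $y$ is a trajectory of the flow.

Start at $u^0=y(0)$. By (12), (1) and the maximal inequality for supermartingales,
$$\mathbb P\Big(\sup_k\|u^k-y(t_k)\|\ge\theta\Big)\le\theta^{-2}\big(e^{K\sum\alpha_k^2}-1\big).$$
Since $t_k\to\infty$ and $\alpha_k\to0$, the points $y(t_k)$ cluster on the whole orbit, whose $x$-component is nonconstant. Taking $\theta$ small proves the claim. ∎

### B. Discussion on the choice of the gains

Our main result says that resonance is exceptional, whatever the game.

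**Theorem 2.** Fix the game, $\gamma$ and $\tau_1,\dots,\tau_{N-1}$. At most $(Nn+m)/2$ values of $\tau_N>0$ admit a resonant mode. For every other value, and every connected graph and every $\nu$, the multipliers in Algorithm 1 converge a.s. to a common equilibrium multiplier. □

*Proof.* Consider two modes $(\omega,v,\mu)$ and $(\omega',v',\mu')$, possibly for different values of $\tau_N$. Let $f,f'$ be as in Definition 1, and let $\kappa,\kappa'$ be the corresponding values of $\sum_i\tau_i^{-1}$. Summing (7) over $i$ gives
$$v'^{\mathsf H}f=-\mathrm j\omega\,v'^{\mathsf H}\gamma^{-1}v+\mathrm j\omega'\kappa'\,\mu'^{\mathsf H}\mu.\tag{13}$$

*Step 1: an orthogonality relation.* By (5) and the monotonicity of $\mathcal M$, we have $\operatorname{Re}(cf)^\top\operatorname{Re}(cv)\ge0$. The mean of this quantity over a circle $|c|=\epsilon$ is $\frac12\epsilon^2\operatorname{Re}(v^{\mathsf H}f)$, which is zero by (13). Hence
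$$\operatorname{Re}(cf)^\top\operatorname{Re}(cv)=0\quad\text{for all }c.\tag{14}$$
The operator $\mathcal M$ does not depend on $\tau_N$, so monotonicity also applies between the two modes. In view of (14), it gives
$$\operatorname{Re}(cf)^\top\operatorname{Re}(c'v')+\operatorname{Re}(c'f')^\top\operatorname{Re}(cv)\le0$$
for all small $c,c'$. Replacing $c'$ by $-c'$ shows that equality holds. Taking $c,c'$ real or imaginary, we obtain
$$v'^{\mathsf H}f+f'^{\mathsf H}v=0.\tag{15}$$
If $\omega=\omega'$, then (13) and (15) give
$$(\kappa'-\kappa)\,\mu'^{\mathsf H}\mu=0.\tag{16}$$

*Step 2: linear independence.* Suppose that $q$ distinct values of $\tau_N$ are resonant. For each, take a resonant mode $(\omega,v,\mu)$ and its conjugate $(-\omega,\bar v,\bar\mu)$, which is also a mode. Label these $2q$ modes by $l$, and let
$$W=\Big\{a\in\mathbb C^{2q}:\sum_la_l(v^l,\mu^l)=0\Big\}.$$
Let $a\in W$ and $y=\sum_la_l\omega_lv^l$. Then $\sum_la_lf^l=-\mathrm j\gamma^{-1}y$. By (15) and $\sum_la_lv^l=0$, this vector is orthogonal to every $v^l$, and therefore to $y$. So $y=0$.

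The gain $\tau_1$ is the same for all the modes. Hence (7) with $i=1$ gives $\sum_la_l\omega_l\mu^l=0$. Thus $W$ is invariant under $\operatorname{diag}(\omega_l)$, and so under every polynomial in this matrix.

It follows that $a$ stays in $W$ if we keep only its entries of one frequency. Those entries belong to distinct values of $\tau_N$, so their vectors $\mu^l$ are nonzero and, by (16), mutually orthogonal. The entries therefore vanish. Hence $W=\{0\}$ and $2q\le Nn+m$. The last claim is Theorem 1(2). ∎

Any agent can play the role of agent $N$. It is enough that one agent draws its dual gain once, independently, from a continuous distribution.

Hidden modes can exist, for example in a bilinear zero-sum game with an interior equilibrium and no binding constraint. The next two results rule them out.

**Corollary 1.** Suppose that (a) $F$ is paramonotone, or (b) for each $i$, the rows of $A_i$ indexed by $\mathcal B$ have rank $n$. Then $x^k$ converges a.s. to a v-SGNE for all but at most $(Nn+m)/2$ values of $\tau_N$. In case (b) with $n=m=1$, it suffices that the numbers $\gamma_i\tau_iA_i^2$ are not all equal. □

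*Proof.* Consider a hidden mode. In case (b), (7) gives $v=0$, a contradiction.

In case (a), (14) and paramonotonicity give $F(x(c))=F(x^\circ)$. By (5), $\operatorname{Re}(cf)$ is then a difference of normal vectors to $\Omega$ at $x(c)$ and at $x^\circ$. Both are orthogonal to $\operatorname{Re}v$ and $\operatorname{Im}v$, because $x(c')\in\Omega$ for all $c'$ in an open disc around zero. So $0=v^{\mathsf H}f=-\mathrm j\omega v^{\mathsf H}\gamma^{-1}v$, again a contradiction. Theorems 1 and 2 now apply.

Let $n=m=1$ in case (b). For any mode, (7) gives $v_i=\mathrm j\omega\mu/(\tau_iA_i)\neq0$ for all $i$. Thus $x^\circ$ is interior to $\Omega$, and $\mathcal M(x^\circ)=\{0\}$. Choose a small $c$ with $c\mu$ real and nonzero. Then $x(c)=x^\circ$, and (5) gives $\omega^2=\gamma_i\tau_iA_i^2$ for every $i$. ∎

For the remaining games, append to the decision of agent $i$ a slack variable $s_i$ that enters no cost. There are two ways to do so.

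- **(S1)** Suppose that $\mathcal E=\emptyset$ and that each $g_i$ is affine and injective, as for the price caps of [1]. Take $s_i\in\mathbb R^m_{\ge0}$ and replace the shared constraints by $\sum_i(g_i(x_i)+s_i)=0$. This needs no extra communication.
- **(S2)** In general, take $s_i\in\mathbb R^n$ and add the rows $\sum_i(x_i+s_i)=0$.

**Corollary 2.** Apply Algorithm 1 to the game augmented by (S1) or (S2). For all but finitely many values of $\tau_N$, $x^k$ converges a.s. to a v-SGNE of the original game. □

*Proof.* The augmented and original KKT sets have the same $x$-components. For (S1), the conditions on the slacks read $0\le\lambda\perp s_i\ge0$, and one may take $s_i=-g(x)/N$. For (S2), they force the new multipliers to vanish. The assumptions therefore carry over.

Consider a hidden mode with components $(v_i,\sigma_i)$. The slack block of the pseudogradient is identically zero. The argument for Corollary 1(a), applied to this block of (5), gives $\sigma=0$. Equality rows are binding, so (7) gives $A_iv_i=0$ for (S1) and $v_i=0$ for (S2). In both cases $v=0$, a contradiction. ∎

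### C. Convergence rate

In this subsection, $F$ and the $g_i$ are affine, the $\Omega_i$ are polyhedra, and there is no mode. The augmentations (S1) and (S2) preserve this structure, so the results cover every affine monotone game on polyhedra with $\mathcal K\ne\emptyset$. As in Robinson's error bound [22], we use the fact that the graph of $H+\mathrm N_C$ is a finite union of polyhedra.

**Lemma 5.** There is $\rho>0$ such that, for every $R>0$, some constant $K_R$ satisfies
$$\operatorname{dist}(S_tu,Z)\le K_Re^{-\rho t}\operatorname{dist}(u,Z)\quad\text{for all }t\ge0\text{ and all }u\in C\text{ with }\|u\|\le R.$$
□

*Proof.* By Lemmas 2 and 3, $Q=0$ and $\mathcal R=Z$. Hence $\operatorname{dist}(S_tu,Z)\downarrow0$, uniformly on compact sets by Dini's theorem.

*Step 1: a speed bound.* Let $y(t)=S_tu$, let $p$ be the point of $Z$ nearest to $u$, and let $d=\|u-p\|$. Let $\ell$ be a Lipschitz constant of $H$, and put $\psi(t)=\langle Hp,y(t)-p\rangle\ge0$. Monotonicity gives $\frac{d}{dt}\frac12\|y-p\|^2\le-\psi$, so $\psi(s)\le d^2/2$ for some $s\in[0,1]$.

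Normal vectors to $C$ at $y(t)$ are orthogonal to $\dot y(t)$ wherever this derivative exists. Hence
$$\|\dot y\|^2=-\langle Hy,\dot y\rangle\le-\dot\psi+\ell d\|\dot y\|,$$
which gives $\|\dot y\|^2\le-2\dot\psi+\ell^2d^2$. Integrate over $[s,s+1]$. Since the speed is nonincreasing,
$$\|\dot y(t)\|\le(1+\ell)d\quad\text{for almost all }t\ge2.\tag{17}$$

*Step 2: halving near $Z$.* We claim that there are $d_*,t_*>0$ such that $\operatorname{dist}(S_{t_*}u,Z)\le\frac12\operatorname{dist}(u,Z)$ whenever $\operatorname{dist}(u,Z)\le d_*$. Otherwise there are points $u_k$, with nearest zeros $p_k$ at distances $0<d_k\to0$, such that
$$\operatorname{dist}(S_{k+2}u_k,Z)>d_k/2.\tag{18}$$

Membership in the graph of $H+\mathrm N_C$ is determined by the signs of finitely many affine functions $h_l$. Pass to a subsequence along which $h_l(p_k,0)/d_k$ is bounded for $l$ in a set $I$, and tends to $+\infty$ or to $-\infty$ for each $l\notin I$.

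The affine map $p\mapsto(h_l(p,0))_{l\in I}$ has closed range and is $O(d_k)$ at $p_k$. It therefore has zeros $q_k$ with $\|q_k-p_k\|\le K_0d_k$. For $l\notin I$, the ratio $h_l(q_k,0)/d_k$ has the same infinite limit as before. Fix $q=q_{k_0}$, with $k_0$ so large that $h_l(q,0)$ has the sign of this limit for each $l\notin I$.

Let $M=K_0+\ell+2$. For a small fixed $\theta>0$, all large $k$ and all $\|a\|,\|b\|\le M$, the two points
$$(q_k+d_ka,\ d_kb)\qquad\text{and}\qquad(q+\theta a,\ \theta b)\tag{19}$$
give the same sign to every $h_l$. For $l\in I$ this holds by homogeneity, and for $l\notin I$ because the constant term dominates. So one point lies in the graph if and only if the other does.

Put $a_k(t)=(S_{t+2}u_k-q_k)/d_k$. Then $\|a_k\|\le K_0+1$, and $\|\dot a_k\|\le1+\ell$ by (17). By (19), each curve $q+\theta a_k(t)$ is a trajectory of the flow. These trajectories start in a fixed compact set. So for large $k$ there is a zero $q+\theta a$ with $\|a-a_k(k)\|\le1/2$. By (19) again, $q_k+d_ka\in Z$, which contradicts (18).

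*Step 3.* Trajectories with $\|u\|\le R$ come within $d_*$ of $Z$ by a time that depends only on $R$, and their distance to $Z$ never increases. The lemma follows with $\rho=(\ln2)/t_*$. ∎

**Theorem 3.** Let $\alpha_k=\beta(k+\eta)^{-a}$ with $\beta,\eta>0$. Suppose that $a\in(1/2,1)$, or that $a=1$ and $\beta>1/(2\rho)$. Then, for every $R>0$,
$$\mathbb E\Big[\operatorname{dist}^2(u^k,Z)\,\mathbf 1\big\{\max_{l\le k}\|u^l\|\le R\big\}\Big]=O(k^{-a}).$$
In particular, $k^a\operatorname{dist}^2(u^k,Z)$ is bounded in probability. □

*Proof.* Denote the expectation by $\alpha_kr_k^2$. Fix $T>0$. For large $k$, let $l<k$ be the largest index with $t_k-t_l\ge T$, so that $t_k-t_l\le T+\alpha_l$. Lemma 5, (11) and Minkowski's inequality give
$$r_k\le\sqrt{\alpha_l/\alpha_k}\,\Big(K_Re^{-\rho T}r_l+\sqrt{K(T+\alpha_l)}\Big).$$
As $k\to\infty$, $\alpha_l/\alpha_k$ tends to $1$ if $a<1$, and to $e^{T/\beta}$ if $a=1$. We can therefore choose $T$ such that $r_k\le r_l/2+K'$ for all large $k$. By induction, $r_k$ is bounded. The last claim follows from Markov's inequality and the a.s. boundedness of $u^k$. ∎

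**Remark 1.** The order $1/k$ is the best possible, since the costs $J_i=\frac12(x_i-\xi_i)^2$ include the estimation of a Gaussian mean. On that problem, with nonzero mean, the regularized solutions tracked in [1] have squared bias of order $k^{-2b}$, where the parameter rule of [1] forces $2b<1$. On the other hand, Algorithm 1 gives up the least-norm selection that regularization provides. □

## V. Worked examples

Both examples are solved analytically.

*The bound of Theorem 2 is attained for $N=2$, $m=1$ and every $n$.* Take $\Omega_i=\mathbb R^n$, $\gamma_i=1$ and $J_1=-J_2=x_1^\top\Sigma x_2$, where $\Sigma=\operatorname{diag}(0,1,\dots,n-1)$. Impose $\mathbf 1^\top x_1+e_1^\top x_2=0$, where $e_1$ is the first coordinate vector. The set $\mathcal K$ is a subspace, so we may take $(x^\circ,\lambda^\circ)=0$. With $\mu=1$, condition (5) is solved by
$$v_1=\mathrm j\omega(\omega^2I-\Sigma^2)^{-1}\mathbf 1,\qquad v_2=(\Sigma v_1-e_1)/(\mathrm j\omega).$$
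Condition (6) becomes
$$\sum_{l=0}^{n-1}\frac1{\omega^2-l^2}=\frac1{\tau_1},\qquad \tau_2=\omega^2.$$
The first equation has one root $\omega^2$ between each two consecutive poles and one beyond the last. This gives $n=\lfloor(Nn+m)/2\rfloor$ resonant values of $\tau_2$.

*A stronger network can be slower.* Return to the market of §II. By Corollary 1, Algorithm 1 converges unless all the products $\gamma_i\tau_i$ agree. If they all equal $\omega^2$, then $\mu=1$ and $v_i=\mathrm j\omega/\tau_i$ define a resonant mode.

Now let $\tau_i=\nu_i=1$, let $\bar\gamma$ be the mean of the $\gamma_i$, and suppose that $\tilde\gamma=\operatorname{col}(\gamma_i-\bar\gamma)\ne0$. Multiply all edge weights by $1/\epsilon$. Write $L_\perp$ and $\gamma_\perp$ for the compressions of $L$ and $\gamma$ to $\mathbf 1^\perp$. A Schur complement reduces the characteristic equation of (2) to
$$s^2+\bar\gamma-\frac{\epsilon^2}N\,\tilde\gamma^\top\big(L_\perp^2+\epsilon sL_\perp+\epsilon^2(s^2I+\gamma_\perp)\big)^{-1}\tilde\gamma=0.$$
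With $c_p=\tilde\gamma^\top L_\perp^{-p}\tilde\gamma/N$, this reads $s^2+\bar\gamma-c_2\epsilon^2+c_3\epsilon^3s=O(\epsilon^4)$. By the implicit function theorem, there is a root near $\mathrm j\sqrt{\bar\gamma}$. Taking imaginary parts gives
$$\operatorname{Re}s=-\frac{\tilde\gamma^\top L_\perp^{-3}\tilde\gamma}{2N}\,\epsilon^3+O(\epsilon^4).$$
The damping thus vanishes like the inverse cube of the coupling strength. It is produced by disagreement among the copies of the multiplier, and a very strong network behaves like the undamped coordinator.

## VI. Conclusion

The consensus mechanism that distributes the multipliers of an SGNEP also damps their oscillations, except at finitely many values of one agent's gain. The only cycles that survive leave every agent's contribution to the binding constraints unchanged, and slack variables remove them. Monotone SGNEPs can therefore be solved with one sample per iteration and no regularization, at the optimal order in the affine polyhedral case. Our exponent $\rho$ is not explicit, and the choice of gains and edge weights that maximizes it remains open.

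## References

[1] F. Fabiani and B. Franci, "A stochastic generalized Nash equilibrium model for platforms competition in the ride-hail market," arXiv:2203.15412, 2022.

[2] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, 2019.

[3] B. Franci and S. Grammatico, "A distributed forward-backward algorithm for stochastic generalized Nash equilibrium seeking," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[4] B. Franci and S. Grammatico, "Stochastic generalized Nash equilibrium seeking in merely monotone games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] J. Koshal, A. Nedić and U. V. Shanbhag, "Regularized iterative stochastic approximation methods for stochastic variational inequality problems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] J. Lei, U. V. Shanbhag and J. Chen, "A distributed iterative Tikhonov method for networked monotone aggregative hierarchical stochastic games," arXiv:2304.03651, 2023.

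[7] T. Tatarenko and L. W. Hacker, "Tikhonov regularization for monotone v-GNE problems with non-linear constraints," arXiv:2611.36188, 2026.

[8] T. Holding and I. Lestas, "Stability and instability in saddle point dynamics Part II: The subgradient method," arXiv:1707.07351, 2017.

[9] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[10] Y.-G. Hsieh, F. Iutzeler, J. Malick and P. Mertikopoulos, "Explore aggressively, update conservatively: Stochastic extragradient methods with variable stepsize scaling," *NeurIPS*, 2020.

[11] T. Zheng, J. Li and A. M.-C. So, "Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems," arXiv:2607.11056, 2026.

[12] J.-H. Kim and A. Alacaoglu, "Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities," arXiv:2609.15257, 2026.

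[13] G. Wang and L. Chizat, "Local convergence of gradient methods for min-max games: Partial curvature generically suffices," arXiv:2305.17275, 2023.

[14] D. G. Aronson, G. B. Ermentrout and N. Kopell, "Amplitude response of coupled oscillators," *Physica D*, vol. 41, 1990.

[15] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[16] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[17] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[19] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *J. Funct. Anal.*, vol. 13, 1973.

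[20] F. Álvarez and J. Peypouquet, "Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces," *Nonlinear Anal.*, vol. 73, 2010.

[21] P. Bianchi and W. Hachem, "Dynamical behavior of a stochastic forward-backward algorithm using random monotone operators," *J. Optim. Theory Appl.*, vol. 171, 2016.

[22] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Programming Study*, vol. 14, 1981.
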